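# Counting the Modes of a Distribution: A Sharp Spectral Theorem for Mixtures and Mode Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixture-modeling flow matching (MM-FM) splits the target into modes and couples each mode to its own Gaussian. Its theory takes the split as given and assumes disjoint convex modes of a common shape. We determine when a target can be split into $k$ modes with no internal bottleneck.

Let $q$ be any probability measure on $\mathbb R^d$, and let $\lambda_{k+1}$ be the $(k+1)$-th variational eigenvalue of $\int|\nabla f|^2dq$. We prove that $q$ is **exactly a mixture of at most $k$ measures, each with spectral gap at least $c\lambda_{k+1}/\log(2k)$**, where $c>0$ is universal. No such mixture can have all gaps above $\lambda_{k+1}$, and the logarithm is necessary.

The resulting soft assignment gives a mode coupling whose quadratic cost, in the worst case over tokenizers of unit Dirichlet energy, is optimal up to $O(\log 2k)$. The proof also gives the higher-order Cheeger bound $O(\sqrt{\lambda_k\log k})$ for finite graphs with exactly $k$ sets. These are existence results; we do not address learning the assignment from samples.

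## 1. Introduction

Flow matching [2, 3] learns a velocity field that carries a source distribution to the data. Luo et al. [1] showed that training is much faster when the source is a Gaussian mixture and each data point is paired with noise from its own mode. Their analysis treats targets whose components are affine copies of one distribution, supported on disjoint convex sets. In their experiments, the number of modes comes from a grid search. The modes are fitted on one representation, the [CLS] token, and then used to generate another, the patch tokens.

This leaves a basic question: *which distributions can be split into $k$ modes, so that nothing multimodal remains inside any of them?*

A standard way to say that a distribution has no bottleneck is that it has a large spectral gap. If $q$ is a mixture of $k$ distributions with gap at least $g$, then $\lambda_{k+1}(q)\ge g$. This observation underlies sampling and learning guarantees for multimodal distributions [4, 5]. The converse is harder, because it must turn a bound on the number of slow functions into the same number of positive measures that add up to $q$. The closest result we know partitions a graph into expanders, with a loss polynomial in $k$ [6].

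Our contributions are as follows.

- **A sharp converse.** Every probability measure on $\mathbb R^d$ is a mixture of at most $k$ measures with gap at least $c\lambda_{k+1}/\log(2k)$ (Theorem 3.1). We assume no density, separation or lower bound on the weights. The logarithm is necessary even if polynomially many components are allowed (Theorem 3.2).
- **Consequences for mode coupling.** One soft assignment bounds the length, straightness and minimal loss of the mode-coupled flow for every Lipschitz $C^1$ tokenizer (Corollary 3.3). If $\lambda_k\log(2k)\ll\lambda_{k+1}$, each mode is nearly disjoint from the others (Corollary 3.4).
- **A higher-order Cheeger inequality with exactly $k$ sets.** Every finite weighted graph has $k$ disjoint sets of conductance $O(\sqrt{\lambda_k\log k})$ (Theorem 3.5). The bounds in [7, 8] lose either a polynomial in $k$ or a constant fraction of the sets.

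## 2. Background

### 2.1. Spectral gaps

Let $C_b^1$ denote the bounded $C^1$ functions on $\mathbb R^d$ with bounded gradient. The *spectral gap* $\operatorname{gap}(\nu)\in[0,\infty]$ of a probability measure $\nu$ is the supremum of all $g$ such that

$$g\operatorname{Var}_\nu(f)\le\int|\nabla f|^2d\nu\qquad\text{for all }f\in C_b^1 .$$

The *variational eigenvalues* of $q$ are

$$\lambda_j(q)=\inf_V\ \max_{f\in V\setminus\{0\}}\frac{\int|\nabla f|^2dq}{\int f^2dq},\tag{2.1}$$

where $V$ ranges over the $j$-dimensional subspaces of $C_b^1$ that embed injectively in $L^2(q)$. Thus $\lambda_1=0$. For a smooth positive density, these are the min–max values of the Langevin operator $\mathcal L=-\Delta-\nabla\log q\cdot\nabla$.

If $q$ is supported on at most $k$ points, then $\lambda_{k+1}=\infty$ and $q$ splits into point masses. We exclude this trivial case. The letters $c$ and $A$ denote positive universal constants.

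### 2.2. Flow matching with mode coupling

A *$k$-mode assignment* is a family of measurable functions $w_1,\dots,w_k\ge0$ with $\sum_iw_i=1$. It defines a mixture

$$q=\sum_ic_iq_i,\qquad c_i=\int w_i\,dq,\qquad q_i=w_iq/c_i,$$

where components of weight zero are omitted. Every mixture representation of $q$ with at most $k$ components arises in this way.

Draw $X\sim q$ and a label $J$ with $\mathbb P(J=i\mid X)=w_i(X)$. A *tokenizer* is a Lipschitz $C^1$ map $f:\mathbb R^d\to\mathbb R^n$, for example the identity. Put $Z_1=f(X)$, and let $\mu_i,\Sigma_i$ be its mean and covariance given $J=i$. The moment-matched *mode coupling* draws $Z_0\sim\mathcal N(\mu_J,\Sigma_J)$, independently of $X$ given $J$.

Let $Z_t=(1-t)Z_0+tZ_1$ and $u_t(z)=\mathbb E[Z_1-Z_0\mid Z_t=z]$. The quadratic cost of the coupling is

$$
\begin{aligned}
\operatorname{Cost}(f,w)&=\mathbb E|Z_1-Z_0|^2=2\sum_ic_i\operatorname{tr}\Sigma_i\\
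&=\int_0^1\mathbb E|u_t(Z_t)|^2dt+\int_0^1\mathbb E|Z_1-Z_0-u_t(Z_t)|^2dt .
\end{aligned}\tag{2.2}
$$

We set the cost to $\infty$ if $f\notin L^2(q)$. The last integral is the minimal flow matching loss.

For trajectories $\dot Y_t=u_t(Y_t)$ with the same marginals as $Z_t$, the quantities studied in [1] are

$$\operatorname{Len}=\mathbb E\int_0^1|\dot Y_t|\,dt,\qquad \operatorname{Straightness}=\mathbb E\Big[\int_0^1|\dot Y_t|^2dt-|Y_1-Y_0|^2\Big].$$

By (2.2), the cost bounds $\operatorname{Len}^2$, the straightness and the minimal loss.

## 3. Main Results

**Theorem 3.1.** *Let $q$ be a probability measure on $\mathbb R^d$ and let $k\ge1$. There is a $k$-mode assignment whose components all satisfy*

$$\operatorname{gap}(q_i)\ge G:=\frac{c\,\lambda_{k+1}(q)}{\log(2k)} .$$

*Conversely, every $k$-mode assignment has a component with $\operatorname{gap}(q_i)\le\lambda_{k+1}(q)$.*

The second statement is the known direction [4, 5]. It also gives a general form of the Lipschitz obstruction in [1, Theorem 3.2]. Suppose a flow carries a mixture of $k$ Gaussians with covariances at most $\sigma^2I$ onto $q$. Its flow map is Lipschitz with constant $\exp\int_0^1\operatorname{Lip}(u_t)dt$, so the Gaussian Poincaré inequality gives

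$$\int_0^1\operatorname{Lip}(u_t)\,dt\ge\tfrac12\log\frac1{\sigma^2\lambda_{k+1}(q)} .$$

The next result shows that the logarithm in Theorem 3.1 has the right order.

**Theorem 3.2.** *Let $k\ge4$, $d=\lfloor\log_4k\rfloor$ and $q=\mathcal N(0,I_d)$. Then $\lambda_{k+1}(q)\ge\frac13\log k$. For $a\ge1$, every assignment $w$ with at most $k^a$ modes has a component with gap at most $256^a$, and satisfies $\operatorname{Cost}(\mathrm{id},w)\ge2d\cdot256^{-a}$.*

Theorem 3.1 gives a sense in which modes found in one representation can be reused in others.

**Corollary 3.3.** *Suppose $\lambda_{k+1}(q)>0$, and let $w$ be the assignment of Theorem 3.1.*

1. *For every tokenizer $f$,*
$$\operatorname{Cost}(f,w)\le\frac{A\log(2k)}{\lambda_{k+1}(q)}\int\|\nabla f\|_F^2\,dq .$$
2. *If $f$ is $L$-Lipschitz, then $\|\Sigma_i\|_{\rm op}\le L^2/G$ for every $i$. The law of $Z_t$ given $J=i$ has gap at least $G/L^2$ for every $t\in[0,1]$.*
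3. *For every $k$-mode assignment $w'$, the supremum of $\operatorname{Cost}(f,w')$ over tokenizers with $\int\|\nabla f\|_F^2dq\le1$ is at least $2/\lambda_{k+1}(q)$.*

By Theorem 3.2, the logarithm in part 1 is also necessary. Part 2 says that no mode develops a bottleneck along the probability path.

An approximate form of the disjointness assumed in [1] follows from a jump in the spectrum.

**Corollary 3.4.** *If $\lambda_k(q)<G$, the assignment of Theorem 3.1 has exactly $k$ components, and each satisfies*

$$\int(1-w_i)\,dq_i\le\frac{\lambda_k(q)}G=\frac{\log(2k)}{c}\cdot\frac{\lambda_k(q)}{\lambda_{k+1}(q)} .$$

The left side is the probability that a sample from mode $i$ is assigned to a different mode. The bound holds however small $c_i$ is.

Finally, consider a finite weighted undirected graph with positive degrees. The *conductance* of a nonempty vertex set is the weight of the edges leaving it divided by its total degree.

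**Theorem 3.5.** *Let $0=\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of the normalized Laplacian, and let $2\le k\le n$. There are $k$ nonzero, disjointly supported functions with Rayleigh quotients at most $A\lambda_k\log k$. Consequently, there are $k$ disjoint nonempty vertex sets with conductances at most $A\sqrt{\lambda_k\log k}$.*

## 4. Proofs

We first decompose an abstract reversible Markov kernel. We then apply the result to the resolvent of $\mathcal L$. Three auxiliary lemmas are proved in Section 4.1.

Let $(\Omega,q)$ be a probability space, and let $Q$ be a symmetric probability measure on $\Omega\times\Omega$ with marginals $q$. Functions in Lemmas 4.1–4.4 are bounded and measurable. Integrals and norms are with respect to $q$ unless stated otherwise, $\|\cdot\|$ is the $L^2$ norm, and null sets are ignored. For $h\ge0$, define

$$D_h(f)=\tfrac12\iint h(x)h(y)\,(f(x)-f(y))^2\,dQ,\qquad D=D_1,\qquad\Psi(h)=\|h\|_{L^1}\|h\| .$$

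We use two notions.

- A function $h\ge0$ is *$\gamma$-connected* if $\gamma\min_a\int h^2(f-a)^2\le D_h(f)$ for all $f$.
- A set $P$ is a *trap* if $q(P)>0$ and $Q(P\times P^c)\le q(P)/4$.

The eigenvalue $\lambda_{k+1}$ will limit the number of disjoint traps to $k$. The task is to construct connected functions and charge each one to a different trap.

If $\sum_ju_j^2=1$ on $\{h>0\}$, expanding the squares gives the localization identity

$$\sum_jD(hu_j)-D(h)=\sum_jD_h(u_j).\tag{4.1}$$

In particular, for $u:\Omega\to[0,1]$,

$$D\big(h\sin\tfrac{\pi u}2\big)+D\big(h\cos\tfrac{\pi u}2\big)-D(h)\le\tfrac{\pi^2}4D_h(u).\tag{4.2}$$

The first lemma either extracts a large connected part of $h$ or splits $h$ in a way that lowers $\Psi$.

**Lemma 4.1.** *Let $\gamma>0$, $h\ge0$ and $M=\|h\|^2>0$. There are $h_1,h_2\ge0$ with*

$$h_1^2+h_2^2=h^2,\qquad D(h_1)+D(h_2)-D(h)\le1600\gamma M,$$

*such that one of the following holds.*

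*(a) $h_1$ is $\gamma$-connected and $\|h_2\|^2\le M/4$. In particular, $\Psi(h_2)\le\Psi(h)/2$.*

*(b) $\Psi(h_1)+\Psi(h_2)\le(1-\frac1{256})\Psi(h)$, and $\int_{\{h_j=0\}}h^2\ge M/64$ for $j=1,2$.*

*Proof.* For $0\le r\le h$, put

$$Z(r)=\int_{\{r=0\}}h^2,\qquad\Delta(r)=D(r)+D\big(\sqrt{h^2-r^2}\big)-D(h).$$

Let $\mathcal R$ be the family of such $r$ satisfying

$$\Delta(r)\le40\gamma Z(r),\qquad M-\|r\|^2\le16Z(r),\qquad\|r\|^2\ge\tfrac34M.\tag{4.3}$$

This family contains $h$. It is closed under decreasing limits, because $\Delta$ and $\|\cdot\|$ converge by dominated convergence and $Z$ can only increase.

Starting from $r_1=h$, choose $r_{n+1}\le r_n$ in $\mathcal R$ with norm within $1/n$ of the infimum over all such choices. The limit $r\in\mathcal R$ is minimal: no $r'\in\mathcal R$ with $r'\le r$ has smaller norm. If $r$ is $\gamma$-connected, then (a) holds with $h_1=r$.

Otherwise, Lemma 4.6 gives $u:\Omega\to[0,1]$ with

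$$\gamma^{-1}D_r(u)+\int_{\{u>0\}}r^2<16\int_{\{u=1\}}r^2,\qquad\int_{\{u>0\}}r^2\le\tfrac12\|r\|^2 .$$

Set $r'=r\cos(\pi u/2)$ and $z=\int_{\{u=1\}}r^2>0$. Then

$$Z(r')\ge Z(r)+z,\qquad0<\|r\|^2-\|r'\|^2\le16z .$$

The inequality $D(\sqrt{a^2+b^2})\le D(a)+D(b)$ and (4.2) give

$$\Delta(r')\le\Delta(r)+\tfrac{\pi^2}4D_r(u)\le\Delta(r)+40\gamma z .$$

So $r'$ satisfies the first two conditions in (4.3). By minimality, it violates the third. Since $\|r'\|^2\ge\frac12\|r\|^2$, we obtain

$$\tfrac38M\le\|r'\|^2<\tfrac34M,\qquad Z(r')\ge M/64 .$$

Let $v=r'/h$ on $\{h>0\}$ and $v=0$ elsewhere. These bounds and (4.1) imply

$$\int_{\{v=0\}}h^2\ge\frac M{64},\qquad\int_{\{v\ge1/2\}}h^2\ge\frac M8,\qquad D_h(v)\le\Delta(r')\le40\gamma M .$$

Consider the two choices $s=\min(4v,1)$ and $s=\min((4v-1)_+,1)$. For each, set $h_1=h\sin(\pi s/2)$ and $h_2=h\cos(\pi s/2)$. By (4.2), the increase in energy is at most $\frac{\pi^2}4\cdot16\cdot40\gamma M\le1600\gamma M$. The bounds on the zero sets in (b) hold for both choices.

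Write $\|h_j\|^2=\alpha_jM$. Then $\alpha_1+\alpha_2=1$ and $\alpha_j\le63/64$, and

$$\Psi(h_1)+\Psi(h_2)=\sqrt M\int h\Big(\sqrt{\alpha_1}\sin\tfrac{\pi s}2+\sqrt{\alpha_2}\cos\tfrac{\pi s}2\Big).$$

The bracket is always at most $1$. It is at most $1-\frac1{128}$ where $s\in\{0,1\}$. At every point, at least one of the two choices has $s\in\{0,1\}$. Averaging over the two choices shows that one of them satisfies (b). □

Next, we perform $t$ rounds of these splits and round the result to a partition once. The cost of rounding grows only as $\sqrt t$.

**Lemma 4.2.** *Let $\gamma>0$, let $q(B)>0$, and let $t\ge1$ be an integer. There are a finite partition $B=C\cup P_1\cup\dots\cup P_N$ and $\gamma$-connected functions $h_1,\dots,h_n$, with $0\le n\le2^t-1$, such that:*

1. *$\frac14\mathbf 1_C\le\sum_ih_i^2\le\mathbf 1_B$.*
2. *The pairs in $B\times B$ separated by the partition have $Q$-measure at most $2000\sqrt{\gamma t}\,q(B)$.*
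3. *If $t\ge2$, then $\sum_jq(P_j)^{3/2}\le7e^{-t/256}q(B)^{3/2}$. If $t=1$, then $q(P_j)\le\frac{63}{64}q(B)$ for all $j$.*

*Proof.* Start with the single *active* function $\mathbf 1_B$. In each of $t$ rounds, apply Lemma 4.1 to every active function. In case (a), the first child is *finished* and the second is active. In case (b), both are active. Discard zero functions.

At the end, let $h=(h_i)$ be the vector of finished functions, let $a=(a_j)$ be the vector of active functions, and let $H=(h,a)$. There are at most $2^t-1$ finished functions, and $|H|^2=\mathbf 1_B$. By Lemma 4.1 and (4.1),

$$\sum_j\Psi(a_j)\le e^{-t/256}q(B)^{3/2},\qquad\iint_{B\times B}|H(x)-H(y)|^2dQ\le3200\gamma t\,q(B).\tag{4.4}$$

Let $\tau$ be uniform on $[\frac12,\frac34]$.

*The case $t\ge2$.* Put $C=\{|h|\ge\tau\}$, which gives part 1. Every $x\in B\setminus C$ has $|a(x)|^2\ge7/16$. For such points, define $\pi_j(x)=a_j(x)^2/|a(x)|^2$. Draw standard exponential variables $E_j$, independent of each other and of $\tau$. Put $x$ in the set $P_j$ for which $E_j/\pi_j(x)$ is smallest. This label has law $\pi(x)$.

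For two probability vectors $\pi,\pi'$ with $\pi_j,\pi_j'>0$, the probability that both labels equal $j$ is

$$\Big(\sum_l\max\{\pi_l/\pi_j,\ \pi_l'/\pi_j'\}\Big)^{-1}\ge\frac{\min(\pi_j,\pi'_j)}{\sum_l\max(\pi_l,\pi'_l)} .$$

Hence the labels of $x$ and $y$ differ with probability at most

$$\sum_j|\pi_j(x)-\pi_j(y)|\le2\Big|\frac{a(x)}{|a(x)|}-\frac{a(y)}{|a(y)|}\Big|\le7|a(x)-a(y)| .$$

The threshold $\tau$ separates $x$ and $y$ with probability at most $4|h(x)-h(y)|$. The total separation probability is therefore at most $11|H(x)-H(y)|$. By (4.4) and Cauchy–Schwarz, the expected measure of separated pairs is at most $11\sqrt{3200\gamma t}\,q(B)$.

Also, $\mathbb P(x\in P_j)\le\frac{16}7a_j(x)^2$. Cauchy–Schwarz gives

$$\mathbb E\,q(P_j)^{3/2}=\int\mathbb E\big[\mathbf 1_{P_j}(x)\,q(P_j)^{1/2}\big]dq(x)\le\int\sqrt{\mathbb P(x\in P_j)\,\mathbb E\,q(P_j)}\,dq(x)\le\tfrac{16}7\Psi(a_j).$$

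Sum over $j$ and use (4.4). By Markov's inequality, some realization meets both expectation bounds within a factor of $3$. This proves parts 2 and 3.

*The case $t=1$.* Let $g_1,g_2$ be the two children of $\mathbf 1_B$, and cut $B$ along $\{g_1\ge\tau\}$. The same threshold estimate gives part 2 for some $\tau$.

In case (a), take $C=\{g_1\ge\tau\}$. On $B\setminus C$ we have $g_2^2\ge7/16$, so this set has measure at most $\frac47q(B)$. In case (b), take $C=\emptyset$. Each side of the cut has measure at least $q(B)/64$. Part 3 follows in both cases. □

Lemma 4.2 may produce many overlapping connected functions, and we still need a trap for each. The next lemma finds these traps by continuing to subdivide at decreasing depths. It is the step that gives both the exact number of modes and the sharp logarithm.

**Lemma 4.3.** *There is a universal $c_0\in(0,\frac12]$ with the following property. Suppose there are no $k+1$ disjoint traps, and put $\gamma=c_0/\log(2k)$. Let $q(B_*)>0$ and $Q(B_*\times B_*^c)\le q(B_*)/16$.*

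*Then, for some $n\ge1$, there are $\gamma$-connected functions $h_1,\dots,h_n$ with $\sum_ih_i^2\le\mathbf 1_{B_*}$, and $n$ disjoint traps contained in $\{\sum_ih_i^2\ge\frac14\}$.*

*Proof.* Let $t_0=2^{13}$. Let $T$ be the smallest number of the form $2^it_0$, $i\ge0$, with $T\ge\log(8k)$.

A *stage of depth $t$* refines a partition by applying Lemma 4.2, with parameter $t$, to every cell. The sets $C$ and $P_j$ all become cells of the new partition. Starting from $\{B_*\}$, perform:

- $512$ stages at each of the depths $T,T/2,\dots,t_0$, in that order;
- then $128t_0$ stages of depth $1$.

The pairs separated during this process have total measure at most

$$2000\sqrt\gamma\,\Big(512\sum_{i\ge0}\sqrt{2^{-i}T}+128t_0\Big)q(B_*)\le A\sqrt{\gamma\log(2k)}\;q(B_*).$$

Choose $c_0$ so that this is at most $q(B_*)/16$. The final cells $P$ then satisfy

$$\sum_PQ(P\times P^c)\le q(B_*)/8.\tag{4.5}$$

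Call an application of Lemma 4.2 at depth $t$ *successful* if its set $C$ contains at least $2^t-1$ final cells that are traps. The functions from a successful application prove the lemma. Suppose that no application is successful.

We remove four sets of points from $B_*$.

(i) Remove the final cells that are not traps. By (4.5), their measure is at most $q(B_*)/2$.

(ii) Remove the final traps of measure at most $q(B_*)/(8k)$. There are at most $k$ of them, so their measure is at most $q(B_*)/8$.

(iii) For each application to a cell $B$ at depth $t\ge t_0$, remove the sets $P_j$ with $q(P_j)>e^{-t/256}q(B)$. By part 3 of Lemma 4.2, their measure is at most $7e^{-t/512}q(B)$.

(iv) For each such application, remove the final traps inside $C$ of measure at most $4^{-t}q(B)$. The application is unsuccessful, so their measure is at most $2^{-t}q(B)$.

The cells at any one stage are disjoint. Thus (iii) and (iv) together remove at most

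$$512\sum_{t\in\{t_0,2t_0,4t_0,\dots\}}\big(7e^{-t/512}+2^{-t}\big)\,q(B_*)\le q(B_*)/4 .$$

A set of positive measure survives. Fix a point $x$ in it, and let $P$ be its final cell, which is a trap.

For $t\in\{t_0,2t_0,\dots,T\}$, let $B_t$ be the cell containing $x$ after the last stage of depth $t$. Put $B_{2T}=B_*$. We claim that

$$q(P)\le e^{-2t}q(B_t)\qquad\text{for }t=t_0,2t_0,\dots,2T.\tag{4.6}$$

At a stage of depth $1$, the point $x$ cannot lie in $C$, since the trap $P$ would make that application successful. Each of these $128t_0$ stages therefore multiplies the measure of its cell by at most $63/64\le e^{-1/64}$. This proves (4.6) for $t=t_0$.

Assume (4.6) for some $t\le T$, and consider any stage of depth $t$. The cell $B$ containing $x$ before that stage contains $B_t$, so $q(P)\le4^{-t}q(B)$. By (iv), $x\notin C$. By (iii), the stage multiplies the measure of its cell by at most $e^{-t/256}$. There are $512$ such stages, so $q(B_t)\le e^{-2t}q(B_{2t})$. This proves (4.6) for $2t$.

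Taking $t=2T$ gives $q(P)\le e^{-4T}q(B_*)\le q(B_*)/(8k)$, which contradicts (ii). □

Repeated use of Lemma 4.3 produces connected functions that together control every slowly varying function.

**Lemma 4.4.** *Suppose there are no $k+1$ disjoint traps, and let $\gamma=c_0/\log(2k)$. There are $\gamma$-connected functions $h_1,\dots,h_m$, with $1\le m\le k$, such that $S=\sum_ih_i^2$ satisfies $S\le\frac54$ and*

$$\|f\|^2\le10^4\Big(D(f)+\int Sf^2\Big)\qquad\text{for all }f.\tag{4.7}$$

*Proof.* Start with the empty family. Whenever $\{S<\frac14\}$ contains a set $B_*$ as in Lemma 4.3, add the functions provided by that lemma. The first step is possible with $B_*=\Omega$.

A step increases $S$ by at most $1$, and only where $S<\frac14$. Hence $S\le\frac54$ throughout. The new traps lie in the old set $\{S<\frac14\}$ and in the new set $\{S\ge\frac14\}$, so they are disjoint from all earlier traps. A family of $m$ functions therefore comes with $m$ disjoint traps, and the process stops with $m\le k$.

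At that point, every $P\subset\{S<\frac14\}$ satisfies $Q(P\times P^c)\ge q(P)/16$. Write $f=g+r$, where $g=f\mathbf 1_{\{S<1/4\}}$. Lemma 4.7 and the bound $D(r)\le2\|r\|^2$ give

$$\|g\|^2\le512D(g)\le1024D(f)+2048\|r\|^2 .$$

Since $\|r\|^2\le4\int Sf^2$, inequality (4.7) follows. □

We now choose $Q$, in either of two settings.

- In the *smooth setting*, $q$ has a smooth positive density on $\mathbb R^d$ and $\mathcal E(f)=\int|\nabla f|^2dq$. The form domain $H^1$ is the closure of $C_c^\infty$, and it contains $C_b^1$. The associated nonnegative self-adjoint operator is $\mathcal L$.
- In the *graph setting*, $q$ is the normalized degree measure, $\mathcal L$ is the identity minus the random walk matrix, and $\mathcal E(f)=\langle f,\mathcal Lf\rangle$.

For $\kappa>0$, the resolvent $K=\kappa(\kappa+\mathcal L)^{-1}$ is a self-adjoint Markov operator. Define $Q$ by $\iint f(x)g(y)\,dQ=\langle f,Kg\rangle$.

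**Lemma 4.5.** *With this choice of $Q$:*

1. *$D(f)\le\mathcal E(f)/\kappa$.*
2. *If there are $N$ disjoint traps, there are $N$ nonzero, disjointly supported functions $g_i$ with $\mathcal E(g_i)\le4\kappa\|g_i\|^2$.*
3. *In the smooth setting, let $h$ be $\gamma$-connected and let $p=Kh$. If $f\in C_b^1$ and $\int h^2f=0$, then*
$$\kappa\int h^2f^2\le\gamma^{-1}\int p^2|\nabla f|^2,\qquad\kappa\int p^2f^2\le(2+\gamma^{-1})\int p^2|\nabla f|^2 .$$

*Proof.* Part 1 follows from $D(f)=\langle f,(I-K)f\rangle$ and $\lambda/(\kappa+\lambda)\le\lambda/\kappa$.

For part 2, let $P_i$ be the traps. Set $p_i=K\mathbf 1_{P_i}$ and $g_i=(p_i-\frac12)_+$. Since $\sum_ip_i\le1$, the sets $\{g_i>0\}$ are disjoint.

The trap condition gives $\int_{P_i}p_i\ge\frac34q(P_i)$. Hence $\int_{P_i}g_i\ge\frac14q(P_i)$, and so $\|g_i\|^2\ge q(P_i)/16$. On the other hand, $\kappa^2\lambda/(\kappa+\lambda)^2\le\kappa/4$ gives

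$$\mathcal E(g_i)\le\mathcal E(p_i)\le\kappa q(P_i)/4 .$$

For part 3, test the equation $(\kappa+\mathcal L)p=\kappa h$ against $pf^2\in H^1$. Since $|\nabla(pf)|^2=p^2|\nabla f|^2+\nabla p\cdot\nabla(pf^2)$, we get

$$\mathcal E(pf)+\kappa\|pf\|^2=\int p^2|\nabla f|^2+\kappa\int hpf^2.\tag{4.8}$$

For every $g\in H^1$, the variational formula for the resolvent gives

$$\langle hf,K(hf)\rangle\ge2\langle hf,g\rangle-\|g\|^2-\mathcal E(g)/\kappa .$$

Taking $g=pf$ and using (4.8), we find

$$D_h(f)=\int hpf^2-\langle hf,K(hf)\rangle\le\kappa^{-1}\int p^2|\nabla f|^2 .$$

Connectedness of $h$ now gives the first inequality. Inserting $hp\le(h^2+p^2)/2$ in (4.8) gives

$$\kappa\int p^2f^2\le2\int p^2|\nabla f|^2+\kappa\int h^2f^2,$$

which implies the second. □

We can now prove the main theorem.

**Proof of Theorem 3.1.** For the converse statement, suppose all components have gap at least $g$. Every $(k+1)$-dimensional space in (2.1) contains a nonzero $f$ with mean zero under every component. Summing the Poincaré inequalities gives $g\|f\|^2\le\int|\nabla f|^2$. Thus $g\le\lambda_{k+1}$.

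For the existence statement, write $\lambda=\lambda_{k+1}(q)$. We may assume $0<\lambda<\infty$.

*Smooth positive densities.* Take $\kappa=\lambda/5$. Disjointly supported $H^1$ functions are orthogonal both in $L^2$ and for $\mathcal E$. By density, (2.1) is unchanged if $C_b^1$ is replaced by $H^1$. So if there were $k+1$ disjoint traps, Lemma 4.5 would give $\lambda\le4\kappa$, which is false.

Lemma 4.4 therefore provides $h_1,\dots,h_m$ with $m\le k$. Set $\beta=10^{-4}\kappa$. By (4.7) and part 1 of Lemma 4.5,

$$\beta\|f\|^2\le\mathcal E(f)+\sum_i\int\kappa h_i^2f^2 .$$

Lemma 4.8 splits this inequality without loss. It gives $v_i\ge0$ with $\sum_iv_i=1$ and

$$\beta\int v_if^2\le\int v_i|\nabla f|^2+\kappa\int h_i^2f^2\qquad(f\in C_b^1).\tag{4.9}$$

Define

$$p_i=Kh_i,\qquad\tilde w_i=v_i+p_i^2,\qquad w_i=\frac{\tilde w_i}{\sum_j\tilde w_j} .$$

Jensen's inequality gives $\sum_ip_i^2\le KS\le\frac54$. Therefore $\frac49\tilde w_i\le w_i\le\tilde w_i$.

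Fix $i$ and $f\in C_b^1$, and subtract a constant so that $\int h_i^2f=0$. Combine (4.9) with part 3 of Lemma 4.5. Since $\gamma\le1$,

$$\beta\int\tilde w_if^2\le\int v_i|\nabla f|^2+\Big(\gamma^{-1}+10^{-4}(2+\gamma^{-1})\Big)\int p_i^2|\nabla f|^2\le\frac2\gamma\int\tilde w_i|\nabla f|^2 .$$

Comparing $w_i$ with $\tilde w_i$ gives

$$\operatorname{gap}(q_i)\ge\frac{2\beta\gamma}9=\frac{c\lambda}{\log(2k)} .$$

*General measures.* Let $q^\varepsilon=q*\mathcal N(0,\varepsilon I)$. For $f\in C_b^1$, put $\bar f=f*\mathcal N(0,\varepsilon I)$. The Gaussian Poincaré inequality and Jensen's inequality give

$$\int f^2dq^\varepsilon\le\int\bar f^{\,2}dq+\varepsilon\int|\nabla f|^2dq^\varepsilon,\qquad\int|\nabla\bar f|^2dq\le\int|\nabla f|^2dq^\varepsilon .$$

Every $(k+1)$-dimensional subspace of $C_b^1$ contains a nonzero $f$ with $\lambda\int\bar f^{\,2}dq\le\int|\nabla\bar f|^2dq$. Indeed, either the map $f\mapsto\bar f\in L^2(q)$ has a nontrivial kernel on that subspace, or (2.1) applies to its image. Hence

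$$\lambda_{k+1}(q^\varepsilon)\ge(\lambda^{-1}+\varepsilon)^{-1}.$$

By the smooth case, $q^\varepsilon=\sum_{i=1}^k\nu_i^\varepsilon$ for finite measures, possibly zero, that satisfy

$$\frac{c\,(\lambda^{-1}+\varepsilon)^{-1}}{\log(2k)}\Big[\nu_i^\varepsilon(1)\,\nu_i^\varepsilon(f^2)-\nu_i^\varepsilon(f)^2\Big]\le\nu_i^\varepsilon(1)\,\nu_i^\varepsilon(|\nabla f|^2)\qquad(f\in C_b^1).$$

These measures are tight as $\varepsilon\to0$. Along a subsequence they converge weakly to measures $\nu_i$ with sum $q$. Every integrand above is bounded and continuous, so the inequality passes to the limit. Take $w_i=d\nu_i/dq$. □

**Proof of Theorem 3.2.** The eigenfunctions for $\mathcal N(0,I_d)$ are the Hermite polynomials, and each eigenvalue is the total degree. The number of these polynomials with degree less than $d$ is $\binom{2d-1}d\le4^d\le k$. Thus $\lambda_{k+1}\ge d$. Also $\log k\le(d+1)\log4\le2d\log4$, so $d\ge\frac13\log k$.

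Take an assignment with at most $k^a$ modes, and put $s=d^{-1}\sum_ic_i\operatorname{tr}\operatorname{Cov}(q_i)$. Write $\mathsf h$ for differential entropy. The Gaussian maximum-entropy bound and Jensen's inequality give

$$\tfrac d2\log(2\pi e)=\mathsf h(X)\le a\log k+\mathsf h(X\mid J)\le a\log k+\tfrac d2\log(2\pi es).$$

Hence $s\ge256^{-a}$, which is the bound on the cost. Some component has a coordinate with variance at least $256^{-a}$. Testing its Poincaré inequality on smooth truncations of that coordinate shows that its gap is at most $256^a$. □

**Proof of Corollary 3.3.** By truncation and Fatou's lemma, the Poincaré inequalities extend to Lipschitz $C^1$ functions, which in particular have finite variance. Apply them to the coordinates of $f$ and use (2.2). This gives part 1.

If $f$ is $L$-Lipschitz, then $f_\#q_i$ has gap at least $G/L^2$, and so $\Sigma_i\preceq(L^2/G)I$. The Gaussian $\mathcal N(\mu_i,\Sigma_i)$ therefore also has gap at least $G/L^2$. Inverse gaps are subadditive under convolution. The inverse gap of $Z_t$ given $J=i$ is thus at most $((1-t)^2+t^2)L^2/G$, which proves part 2.

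For part 3, take a $(k+1)$-dimensional space whose Rayleigh quotients are at most $\lambda_{k+1}+\varepsilon$. It contains a nonzero $f$ with mean zero in every mode of $w'$. Scale it so that $\|f\|^2=(\lambda_{k+1}+\varepsilon)^{-1}$. Then $\int|\nabla f|^2\le1$ and $\operatorname{Cost}(f,w')=2\|f\|^2$. Let $\varepsilon\to0$. □

**Proof of Corollary 3.4.** Fix $\lambda'\in(\lambda_k,G)$ and a $k$-dimensional space $V$ with Rayleigh quotients at most $\lambda'$. Define $Rf=\mathbb E[f(X)\mid J]$. For $f\in V$,

$$\mathbb E(Rf)^2=\|f\|^2-\sum_ic_i\operatorname{Var}_{q_i}(f)\ge(1-\lambda'/G)\|f\|^2 .$$

So $R$ is injective on $V$. This forces all $k$ weights to be positive, and $R$ maps $V$ onto the functions of $J$.

Choose $f\in V$ with $Rf=\mathbf 1_{\{J=i\}}$. Then

$$c_i=\int fw_i\le\|f\|\,\|w_i\|\le\Big(\frac{c_i}{1-\lambda'/G}\Big)^{1/2}\|w_i\| .$$

Hence $\int w_i\,dq_i=\|w_i\|^2/c_i\ge1-\lambda'/G$. Let $\lambda'\downarrow\lambda_k$. □

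**Proof of Theorem 3.5.** If $\lambda_k=0$, use the connected components of the graph. Otherwise, set

$$\gamma=\frac{c_0}{\log(2k-2)},\qquad\kappa=\frac{4\cdot10^4\,\lambda_k}\gamma .$$

Suppose the resolvent has no $k$ disjoint traps. Lemma 4.4, applied with $k-1$, gives $h_1,\dots,h_m$ with $m\le k-1$. Choose a nonzero $f$ in the span of the first $k$ eigenfunctions with $\int h_i^2f=0$ for all $i$.

Cauchy–Schwarz gives $\sum_ih_i(x)h_i(y)\le\frac54$, so

$$\int Sf^2\le\gamma^{-1}\sum_iD_{h_i}(f)\le\frac5{4\gamma}D(f).$$

By (4.7) and part 1 of Lemma 4.5,

$$\|f\|^2\le\frac{3\cdot10^4}{\gamma\kappa}\,\mathcal E(f)\le\tfrac34\|f\|^2,$$

a contradiction. Thus there are $k$ disjoint traps, and Lemma 4.5 gives $k$ disjointly supported functions with Rayleigh quotients at most $4\kappa\le A\lambda_k\log k$.

Finally, apply Lemma 4.7 with $Q$ equal to the normalized edge measure of the graph. Each of the $k$ functions has a nonempty superlevel set of conductance at most $\sqrt{8\kappa}$. □

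### 4.1. Auxiliary lemmas

The first two lemmas are standard truncation and Cheeger arguments [14, 16]. We include them with the constants used above.

**Lemma 4.6.** *[Slicing] If $r\ge0$ is not $\gamma$-connected, there is $u:\Omega\to[0,1]$ with*

$$\gamma^{-1}D_r(u)+\int_{\{u>0\}}r^2<16\int_{\{u=1\}}r^2,\qquad\int_{\{u>0\}}r^2\le\tfrac12\|r\|^2 .$$

*Proof.* Let $\nu=r^2q$. Take a function that violates connectedness and subtract a $\nu$-median. Its positive or negative part $F$ satisfies $D_r(F)<\gamma\int F^2d\nu$ and $\nu(F>0)\le\frac12\nu(\Omega)$.

For $n\in\mathbb Z$, set

$$u_n=\min\big(2^{-n}(F-2^n)_+,\,1\big),\qquad m_n=\nu(F\ge2^n),\qquad\sigma=\sum_n4^nm_n .$$

Then $\frac13\int F^2d\nu\le\sigma<\infty$. The functions $2^nu_n$ are nondecreasing functions of $F$ that sum to $F$, so $\sum_n4^nD_r(u_n)\le D_r(F)$. Therefore

$$\sum_n4^n\big(\gamma^{-1}D_r(u_n)+m_n\big)<4\sigma=16\sum_n4^nm_{n+1}.$$

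The strict inequality holds for some single $n$. Take $u=u_n$, noting that $\nu(u_n>0)\le m_n$ and $\nu(u_n=1)=m_{n+1}$. □

**Lemma 4.7.** *[Level sets] If $Q(P\times P^c)\ge\phi\,q(P)$ for every set $P=\{g^2>s\}$ with $s>0$, then $\phi^2\|g\|^2\le2D(g)$.*

*Proof.* Integrate over $s$ and apply Cauchy–Schwarz:

$$\phi\|g\|^2\le\tfrac12\iint|g(x)^2-g(y)^2|\,dQ\le\sqrt{2D(g)}\,\|g\| .\qquad\square$$

The last lemma distributes all of the mass of $q$ among the modes. It is what makes the mixture exact.

**Lemma 4.8.** *[Splitting a coercive form] Let $q$ have a smooth positive density on $\mathbb R^d$. Let $W_1,\dots,W_m\ge0$ be bounded and measurable, with sum $W$. Suppose that*

$$\beta\int f^2\le\int|\nabla f|^2+\int Wf^2\qquad(f\in C_c^\infty).$$

*Then there are measurable $v_i\ge0$ with $\sum_iv_i=1$ such that, for every $i$,*

$$\beta\int v_if^2\le\int v_i|\nabla f|^2+\int W_if^2\qquad(f\in C_b^1).$$

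*Proof.* First suppose the $W_i$ are smooth, and fix an open ball $O$. Let $\beta_O$ be the principal Dirichlet eigenvalue of $\mathcal L+W$ on $O$. Its eigenfunction $\varphi$ is smooth and positive in $O$. Put $b=-\nabla\log\varphi$, and write $\operatorname{div}_qb=\operatorname{div}b+b\cdot\nabla\log q$. The eigenvalue equation becomes

$$\operatorname{div}_qb=\beta_O-W+|b|^2.\tag{4.10}$$

Let $x_t$ solve $\dot x_t=b(x_t)$ with $x_0=x$, up to its maximal existence time $\zeta(x)\in(0,\infty]$ in $O$. Define

$$v_i(x)=\int_0^{\zeta(x)}W_i(x_t)\,e^{-\int_0^tW(x_s)ds}\,dt+\mathbf 1_{\{i=1\}}\,e^{-\int_0^{\zeta(x)}W(x_s)ds}.$$

These functions are measurable and nonnegative, and they sum to $1$. Along each trajectory,

$$\frac d{dt}v_i(x_t)=(Wv_i-W_i)(x_t).$$

Let $g\in C_c^\infty(O)$. For small $t$, the flow is a diffeomorphism near the support of $g$. Differentiate $\int g(x)v_i(x_t)\,dq(x)$ at $t=0$, once directly and once after the change of variables $y=x_t$. This gives

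$$\int g\,(Wv_i-W_i)=-\int v_i\operatorname{div}_q(gb).$$

Take $g=f^2$ with $f\in C_c^\infty(O)$, and use (4.10):

$$\beta_O\int v_if^2=\int W_if^2-\int v_i\big(2f\,b\cdot\nabla f+f^2|b|^2\big)\le\int W_if^2+\int v_i|\nabla f|^2.\tag{4.11}$$

For measurable $W_i$, use nonnegative mollifications $W_i^n$, which converge boundedly almost everywhere. The corresponding $L^2$-normalized eigenfunctions $\varphi_n$ are bounded in $H_0^1(O)$, so they converge in $L^2$ along a subsequence. Along it, $\int(W^n-W)\varphi_n^2\to0$. The hypothesis then gives $\liminf_n\beta_O^n\ge\beta$.

For fixed $f$, the inequality between the outer terms of (4.11) is linear in $v_i$ and $W_i$. We may therefore take weak-$*$ limits of the weights in $L^\infty$, first as $n\to\infty$ and then as $O\uparrow\mathbb R^d$. The limits are nonnegative, sum to $1$, and satisfy the claim for $f\in C_c^\infty$. Density in $H^1$ extends it to $C_b^1$. □

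## 5. Further Comparison with Similar Works

**Mode coupling.** Theorem 3.1 of Luo et al. [1] compares a mode-coupled flow with a single reference flow through the factors $\sum_ic_i\|\Sigma_i\|_{\rm op}$ and $\sum_ic_i\|\Sigma_i\|_{\rm op}^{1/2}$. It starts from a given decomposition into disjoint affine copies. Our theorem constructs a decomposition of an arbitrary target. Corollary 3.3 then bounds every $\|\Sigma_i\|_{\rm op}$, and the trajectory metrics themselves, through one eigenvalue.

**Mixtures and higher-order gaps.** Ge, Lee and Risteski [4] use higher eigenvalues to analyze sampling from mixtures. Koehler, Lee and Vuong [5] prove guarantees under a higher-order spectral gap, with mixtures of Poincaré measures as a main example. Theorem 3.1 shows that, for the Langevin energy, these two classes coincide up to a factor of order $\log(2k)$ in the gap, with the same $k$.

**Partitioning into expanders.** Oveis Gharan and Trevisan [6] partition a graph into at most $k$ induced subgraphs of inner conductance $\Omega(\lambda_{k+1}/k^2)$. Through Cheeger's inequality, this gives gaps of order $\lambda_{k+1}^2/k^4$. Theorem 3.1 concerns soft decompositions of measures. Its bound is linear in $\lambda_{k+1}$ and has the optimal dependence on $k$.

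**Higher-order Cheeger inequalities.** Lee, Oveis Gharan and Trevisan [7] obtain $k$ disjoint sets of conductance $O(k^2\sqrt{\lambda_k})$, and also of conductance $O(\sqrt{\lambda_{2k}\log k})$. Louis, Raghavendra, Tetali and Vempala [8] obtain $ck$ sets of conductance $O(\sqrt{\lambda_k\log k})$. These works show that the factor $\sqrt{\log k}$ is necessary. Miclo [9] extended the theory to general Markov operators. Theorem 3.5 attains the necessary factor with exactly $k$ sets and the eigenvalue $\lambda_k$.

## 6. More Related Works

**Sources of the proof techniques.** Recursive cutting and the removal of a maximal sparse part come from expander decomposition [10, 11]. Identity (4.1) is a form of the IMS localization formula [17]. The rounding in Lemma 4.2 is correlated sampling [12], implemented with exponential clocks [13]. Dividing space along the gradient lines of an eigenfunction, as in Lemma 4.8, is the idea behind Neumann domains [15]. To our knowledge, the new steps are the charging argument of Lemma 4.3 and its combination with the resolvent to produce an exact mixture.

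**Mixture sources and regularity in flow matching.** Recent work studies low-rank mixture sources [18] and guidance through coupled Gaussian mixtures [19]. Stéphanovitch [20] proves Lipschitz bounds for flows to weakly log-concave targets and derives functional inequalities from them. Our question concerns the decomposition of the target that a mixture source is meant to follow.

## 7. Limitations

The theorems concern the population distribution. They do not show how to estimate $\lambda_{k+1}$ or learn the assignment, and the universal constants are far from practical. The assignment is soft and only measurable. It need not equal the posterior of a fitted Gaussian mixture.

The bounds are informative only when $\lambda_{k+1}>0$. This fails for an empirical measure with more than $k$ atoms, which should be smoothed first.

A spectral gap for each mode does not imply a Lipschitz velocity field, and we claim no such upper bound. The optimality in Corollary 3.3 is for the quadratic cost in the worst case over tokenizers. A particular tokenizer may admit shorter or straighter trajectories under another assignment.
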